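\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{Ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dv}{\operatorname{div}}

\title{\bf Leader-Follower Linear-Quadratic Graphon Games\\ That Need Infinitely Many Follower Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Shi solve the leader's problem in a linear-quadratic stochastic graphon game under the assumption that the graphon has constant degree. The leader then faces, in effect, a single type of follower. We show that without this assumption no finite number of types is enough, if networks have weights in $[0,1]$. We construct a graphon $G^*$ with finitely many main eigenvalues such that, in a scalar game, the best graphon with $n$ steps reproduces the followers' equilibrium mean with an error of exact order $n^{-2}$. We also construct two games of higher dimension that satisfy the standing assumptions of Chen and Shi on the coefficients. In the first, no network that is optimal for the leader is a step graphon, and the restriction to $n$ steps costs order $n^{-4}$. The second is well posed on all step graphons and all graphons of constant degree, but not on $G^*$. The main ingredient is a theorem on graph limits: finitely many path densities can force a graphon not to be a step function.
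\end{abstract}

\section{Introduction}

{\it Mean-field games}, introduced by Lasry and Lions \cite{LL} and Huang et al. \cite{HCM}, describe large populations of interchangeable players. In {\it graphon games} the influence of one player on another depends on their positions in a network; see Caines and Huang \cite{CH} and Aurell et al. \cite{ACL}. Between the two lie games with finitely many types of players, which correspond to step graphons. In the {\it linear-quadratic} (LQ) case, Gao et al. \cite{GCH} reduced graphon games to finite-dimensional systems by means of invariant subspaces of the graphon operator.

LQ games with one leader and many identical followers were studied by Moon and Ba\c{s}ar \cite{MB}, among others. Chen and Shi \cite{CS} let the followers interact through a graphon $G$, and in \cite{CS2} they extended the model and related it to finite networks. The treatment of the leader in \cite{CS} rests on their Assumption (A4), that $G$ has constant degree $c$. The leader's problem then depends on $G$ only through $c$, so the constant graphon gives the same problem.

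It is natural to expect that several types can do for an irregular network what one type does under (A4). In the games considered here, the leader sees the network only through its {\it walk densities}
\[
w_j(G):=\ip{\one}{G^j\one},\qquad j\ge0,
\]
that is, the homomorphism densities of paths. Known extremal results for such quantities support the expectation. At a given edge density, $w_2$ is maximized by a graphon with two steps (Ahlswede and Katona \cite{AK}), and so is every $w_{2j}$ (Yang and Zeng \cite{YZ}). Lu \cite{Lu} recently proved that locally Pareto-maximal tuples of eigenvalue magnitudes are realized by step graphons. In the other direction, Lov\'asz and Szegedy \cite{LS} found graphons that are determined by finitely many subgraph densities and are not step functions, and Cooper et al. \cite{CKM} showed that such graphons can be arbitrarily complicated. These constructions use densities of graphs other than paths, which the leader does not see. We know of no earlier example that uses paths alone.

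Let $\mathcal S_n$ be the set of $[0,1]$-valued graphons with at most $n$ steps. Our contributions are the following.

(1) We construct a graphon $G^*$ with finitely many main eigenvalues, and an integer $k$, such that
\[
\inf_{G\in\mathcal S_n}\ \max_{1\le j\le k}|w_j(G)-w_j(G^*)|\asymp n^{-2}
\]
(Theorem \ref{walk}). In particular, no step graphon has the same first $k$ walk densities as $G^*$.

(2) In an explicit scalar game, the followers' mean on $G^*$ obeys a finite-dimensional system, as it does under (A4). Yet the best network in $\mathcal S_n$ reproduces this mean only up to an error of order $n^{-2}$ (Theorem \ref{scalar}).

(3) Step graphons suffice neither for designing a network nor for testing well-posedness. We give a game in which the leader loses order $n^{-4}$ by restricting the network to $\mathcal S_n$. We give another that is well posed on all step graphons and all graphons satisfying (A4), but not on $G^*$ (Theorem \ref{design}). Both have constant coefficients and satisfy (A1)--(A3) of \cite{CS}.

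As in the theory of finite forcibility \cite{LS,GKV}, we first force a partition and then constrain the kernel between its parts. There the partition is identified by polynomials in the degree, which path densities do not provide. We identify it instead from the eigenvalues of a union of cliques. The passage from approximate to exact structure follows the pattern of the stability method \cite{Sim}, and the constraints between the parts use the count of cyclic triads in \cite{KB}.

Sections 2 and 3 contain preliminaries and the formulation. Section 4 derives the results on games from Theorem \ref{walk}, which is proved in Section 5. Section 6 concludes.

\section{Preliminaries}

\subsection{Graphon theory}

We refer to \cite{Lov} for background. A graphon is a symmetric measurable function $G:I\times I\to[0,1]$, where $I=[0,1]$ carries Lebesgue measure or an extension of it. The set of graphons is $\mathcal W_0$. A graphon belongs to $\mathcal S_n$ if it is constant on the blocks of a partition of $I$ into at most $n$ measurable sets. Kernels are identified with their integral operators.

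Let $\mu_G$ be the spectral measure of the constant function $\one$, so that $w_j(G)=\int z^j\,\dd\mu_G(z)$. Its atoms are the {\it main eigenvalues} of $G$. There are finitely many exactly when $\one$ lies in a finite-dimensional invariant subspace. Under (A4), $\mu_G$ is the point mass at $c$.

\subsection{Finitely supported spectral measures}

The next lemma is a quantitative form of a classical fact: a finitely supported measure is determined by finitely many moments (see \cite{CF}).

\begin{lemma}\label{flat}
Let $W,W^*$ be self-adjoint operators, possibly on different spaces, with spectra in a compact interval $J$. Let $\pi$ be a polynomial of degree $q$ with $q$ distinct roots in $J$. Suppose that vectors $v_a,v_a^*$ satisfy $\pi(W^*)v_a^*=0$ and
\[
|\ip{v_a}{W^lv_b}-\ip{v_a^*}{(W^*)^lv_b^*}|\le\delta\qquad\text{for all }a,b\text{ and }0\le l\le 2q .
\]
Then, with $C$ depending only on $\pi$ and $J$,
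\[
|\ip{v_a}{\varphi(W)v_b}-\ip{v_a^*}{\varphi(W^*)v_b^*}|\le C\|\varphi\|_{C^2(J)}\,\delta .
\]
\end{lemma}

\begin{proof}
Hermite interpolation gives $\varphi=\varphi_0+\pi^2\varphi_1$ with $\deg\varphi_0<2q$. The coefficients of $\varphi_0$ and $\sup_J|\varphi_1|$ are at most $C\|\varphi\|_{C^2}$. The hypothesis controls the term $\varphi_0$. It also gives $\|\pi(W)v_a\|^2\le C\delta$, which controls $\ip{\pi(W)v_a}{\varphi_1(W)\pi(W)v_b}$.
\end{proof}

\section{Problem formulation}

\subsection{Notations}

We write $|S|$ for the measure of a set, $\one_S$ for its indicator, and $f\otimes g$ for the kernel $f(x)g(y)$. The $L^2$ norm is $\|\cdot\|$, and $\ip{\cdot}{\cdot}$ is extended bilinearly to complex functions. A star in a superscript marks a reference object and never an adjoint. Positive constants $c,C$ may change from line to line, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for all $n\ge1$.

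\subsection{Formulation of the problem}

We use the probabilistic setting of \cite{CS}. The followers' Brownian motions $W^{f,u}$ are essentially pairwise independent on a rich Fubini extension, and the leader's Brownian motion is independent of them. Each player uses square-integrable controls adapted to its own noise. Put
\[
GX_t^{f,u}:=\int_IG(u,v)X_t^{f,v}\,\dd v,\qquad M_t^f:=\int_IX_t^{f,u}\,\dd u .
\]
Both are deterministic, by the exact law of large numbers \cite[Theorem 3.1]{CS}.

All our examples belong to the following class with constant coefficients. The control of follower $u$ is $\alpha^{f,u}=(a^u,\tilde a^u)\in\mathbb R^{n_1}\times\mathbb R^{n_1}$, and
\begin{equation}\label{state}
\begin{cases}
\dd X_t^{f,u}=(a_t^u+C^fGX_t^{f,u})\,\dd t+(\tilde a_t^u+\sigma)\,\dd W_t^{f,u},&X_0^{f,u}=x_0^f,\\
\dd X_t^l=(A^lX_t^l+B^l\alpha_t^l+C^lM_t^f)\,\dd t,&X_0^l=x_0^l .
\end{cases}
\end{equation}
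The initial states are deterministic and $\sigma$ is arbitrary. For matrices $\Lambda,\Theta,\Xi$, the costs are
\begin{align*}
J^{f,u}&=\frac12\E\Big[\int_0^T\big\{|X_t^{f,u}-C^fGX_t^{f,u}-\Lambda X_t^l|^2+|\alpha_t^{f,u}|^2\big\}\dd t+|X_T^{f,u}-\Theta X_T^l|^2\Big],\\
J^l&=\frac12\E\Big[\int_0^T|\alpha_t^l|^2\dd t+|\Xi X_T^l|^2\Big].
\end{align*}

\begin{Ass}[B]
The absolute values of the entries of $C^f$ sum to at most $1/5$.
\end{Ass}

Assumptions (A1) and (A2) of \cite{CS} concern boundedness, continuity and positive semidefiniteness, and clearly hold. In the notation of that paper, $Q^{f,11}$, $R^f$ and $\binom{B^f}{E^f}$ are identity matrices, $Q^{f,12}=-C^f$, and $F^f=G^{f,12}=0$. Their monotonicity assumption (A3), with $K=1$, therefore reduces to $(1+3\|G\|_\infty)\cdot2\|C^f\|<2$. Under (B) it holds for every graphon.

\begin{dfn}
The game is well posed on $G$ if the followers have exactly one Nash equilibrium for every control of the leader, and the resulting problem of the leader has exactly one minimizer. The minimal cost is then denoted by $V(G)$.
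\end{dfn}

\section{Stackelberg games with finitely many follower types}

In this section, $G^*$ and $k$ are those of Theorem \ref{walk} below, and
\begin{equation}\label{delta}
\delta(G):=\max_{1\le j\le k}|w_j(G)-w_j(G^*)| .
\end{equation}

\subsection{The followers' problem}

\begin{prp}\label{nash}
For a given $\alpha^l$, the Nash equilibria of the followers correspond bijectively to the solutions of
\begin{equation}\label{mean}
\begin{cases}
\dot x_t^u=-x_t^u+C^fGx_t^u+\psi_t,&x_0^u=x_0^f,\\
\dot\psi_t=\psi_t-\Lambda\ell_t,&\psi_T=\Theta\ell_T,\\
\dot\ell_t=A^l\ell_t+B^l\E\alpha_t^l+C^l\int_Ix_t^u\,\dd u,&\ell_0=x_0^l,
\end{cases}
\end{equation}
where $x^u=\E X^{f,u}$ and $\ell=\E X^l$.
\end{prp}

\begin{proof}
One follower cannot change $GX^{f,u}$ or $X^l$. By independence, replacing $X^l$ by $\ell$ changes its cost by a constant. Its problem then splits into two strictly convex problems. The one for $(a^u-\E a^u,\tilde a^u)$ involves only $\sigma$ and has a unique solution. The one for $\E a^u$ is solved by $\E a^u=-p^u$, where
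\[
\dot x^u=-p^u+C^fGx^u,\qquad \dot p^u=-(x^u-C^fGx^u-\Lambda\ell),\qquad p_T^u=x_T^u-\Theta\ell_T .
\]
The difference $\psi=x^u-p^u$ satisfies the second line of \eqref{mean}, so it does not depend on $u$. The steps are reversible.
\end{proof}

The {\it scalar game} is the case of one-dimensional states with
\[
C^f=\tfrac15,\qquad \Lambda=\Xi=B^l=x_0^f=1,\qquad \Theta=A^l=C^l=x_0^l=0 .
\]
Here \eqref{mean} is solved successively for $\ell,\psi,x$. Let $M^f(G,\alpha^l)$ be the equilibrium mean, and define
\[
\mathcal E(G,G'):=\sup\Big\{|M_t^f(G,\alpha^l)-M_t^f(G',\alpha^l)|:\ 0\le t\le T,\ \E\int_0^T|\alpha_s^l|^2\dd s\le1\Big\}.
\]

\begin{thm}\label{scalar}
In the scalar game, for every fixed $T>0$,
\[
\inf_{G\in\mathcal S_n}\mathcal E(G,G^*)\asymp n^{-2}.
\]
\end{thm}

\begin{proof}
The function $\psi$ does not depend on $G$ and is uniformly bounded over the controls in question. By \eqref{mean},
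\begin{equation}\label{response}
M_t^f=\gamma_G(t)+\int_0^t\gamma_G(t-s)\psi_s\,\dd s,\qquad \gamma_G(t):=e^{-t}\ip{\one}{e^{tG/5}\one}.
\end{equation}
Since $k$ is twice the number of main eigenvalues of $G^*$, Lemma \ref{flat} gives $\mathcal E(G,G^*)\le C\delta(G)$.

Conversely, take $\alpha^l=0$ and $t=0,T/k,\dots,T$. Then $\mathcal E(G,G^*)$ controls the differences of the first $k$ moments of $e^{TG/(5k)}$ and $e^{TG^*/(5k)}$. Lemma \ref{flat} with $\varphi(z)=(5kT^{-1}\log z)^j$ gives $\delta(G)\le C\mathcal E(G,G^*)$. Now apply Theorem \ref{walk}.
\end{proof}

By \eqref{response}, a graphon of constant degree is matched exactly by one step. For $G^*$ the kernel $\gamma_{G^*}$ is still a finite sum of exponentials.

\subsection{The leader's problem}

\begin{prp}\label{poly}
Let $\mathcal P(G)$ be a real polynomial in finitely many walk densities. There is a game \eqref{state} with $T=1$, satisfying (B), such that for every $G\in\mathcal W_0$:

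(1) if $\mathcal P(G)\ne0$, the game is well posed and $V(G)=\dfrac1{2(1+\mathcal P(G)^2)}$;

(2) if $\mathcal P(G)=0$, the followers have no Nash equilibrium when $\alpha^l=0$.
\end{prp}

\begin{proof}
Write $\mathcal P-1=\sum_\iota c_\iota\,w_{j(\iota,1)}\cdots w_{j(\iota,d)}$ with $d\ge1$, using $w_0=1$. For each factor $w_j$ of each monomial, introduce a block of follower coordinates $x_0,\dots,x_j$ and two leader coordinates $\ell',\ell''$, all starting at zero. In this block put
\[
(C^fx)_0=0,\quad (C^fx)_i=\theta x_{i-1}\ \ (1\le i\le j),\qquad \dot\ell'=\int_Ix_j^u\,\dd u,\quad \dot\ell''=\ell',
\]
where $\theta>0$ is small enough for (B). Let the rows of $\Lambda$ and $\Theta$ belonging to $x_1,\dots,x_j$ be zero. Denote by $\psi^{\rm in}$ the component of $\psi$ belonging to $x_0$. Then \eqref{mean} gives
\[
x_j(t)=\theta^j(G^j\one)\int_0^te^{s-t}\frac{(t-s)^j}{j!}\psi^{\rm in}_s\,\dd s .
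\]
Thus $\ell''$ is $w_j(G)$ times the convolution of $\psi^{\rm in}$ with a positive kernel independent of $G$.

In the first block of a monomial, let the remaining rows of $\Lambda$ and $\Theta$ be $0$ and $\Xi$, where the row vector $\Xi$ is chosen below. Then $\psi^{\rm in}_t=\xi e^{t-1}$ with $\xi:=\Xi\ell_T$. In each later block, let these rows be the functionals $\ell''-\ell'$ and $\ell''$ of the preceding block. Then $\psi^{\rm in}-\ell''$ solves $\dot v=v$ with $v_T=0$, so $\psi^{\rm in}=\ell''$. Hence the last block of monomial $\iota$ has
\[
\ell''_\iota(1)=c'_\iota\,\xi\,w_{j(\iota,1)}\cdots w_{j(\iota,d)},
\]
with $c'_\iota>0$ independent of $G$ and $\Xi$.

Add a leader coordinate with $\dd y_t=\alpha_t^l\,\dd t$ and $y_0=1$, and set $\Xi X^l:=y-\sum_\iota(c_\iota/c'_\iota)\ell''_\iota$. System \eqref{mean} is now equivalent to
\[
\mathcal P(G)\,\xi=\E y_1 .
\]
This proves (2). If $\mathcal P(G)\neq0$, the followers' equilibrium is unique and
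\[
2J^l=\E\int_0^1|\alpha_t^l|^2\dd t+\operatorname{Var}(y_1)+(\E y_1)^2/\mathcal P(G)^2 .
\]
The unique minimizer is $\alpha^l\equiv-1/(1+\mathcal P(G)^2)$, which gives (1).
\end{proof}

\subsection{Stackelberg-Nash equilibrium}

\begin{thm}\label{design}
There are two games \eqref{state} with $T=1$, satisfying (B), with the following properties.

(1) The first is well posed on every graphon, $G^*$ minimizes $V$ over $\mathcal W_0$, and
\[
\inf_{G\in\mathcal S_n}V(G)-V(G^*)\asymp n^{-4}.
\]

(2) The second is well posed on every step graphon and every graphon of constant degree. On $G^*$ its followers have no Nash equilibrium when $\alpha^l=0$.
\end{thm}

\begin{proof}
Let $\Psi(G):=k^{-1}\sum_{j=1}^k(w_j(G)-w_j(G^*))^2\in[0,1]$. For (1), apply Proposition \ref{poly} to $\mathcal P=2-\Psi$. Then $V(G)-V(G^*)$ is comparable to $\delta(G)^2$, and Theorem \ref{walk} applies. For (2), take $\mathcal P=\Psi$. It is positive on step graphons by Theorem \ref{walk}. A graphon of constant degree has the walk densities of a constant graphon, so $\Psi$ is positive there too.
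\end{proof}

Theorem 4.3 of \cite{CS} asserts that (A1)--(A3) give a unique equilibrium of the followers. Its proof treats $\E X^l$ as given, which is legitimate when $C^l=0$. Part (2) shows that an additional hypothesis is needed when $C^l\ne0$.

\section{Walk densities that no step graphon attains}

\subsection{Statements}

\begin{thm}\label{walk}
There is a graphon $G^*$ with finitely many main eigenvalues such that, if $k$ is twice their number and $\delta(G)$ is defined by \eqref{delta}, then
\[
\inf_{G\in\mathcal S_n}\delta(G)\asymp n^{-2}.
\]
\end{thm}

The proof passes through walks whose endpoints are labelled.

\begin{dfn}
Let an atomless measure space be partitioned into {\rm ports} $A_1,\dots,A_r$ of finite masses $\kappa_a>0$. A {\rm ported kernel} is a symmetric $[0,1]$-valued kernel $W$ on this space that vanishes on each $A_a\times A_a$. Put $w_{ab}^l(W):=\ip{\one_{A_a}}{W^l\one_{A_b}}$. The kernel is {\rm closed} if $W\one$ is constant on each port and all $\one_{A_a}$ lie in a finite-dimensional $W$-invariant space $\mathcal V$.
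\end{dfn}

\begin{thm}\label{embed}
Let $W^*$ be a closed ported kernel whose ports are intervals. There are a graphon $G^*$ and constants $\delta_0,C>0$ with the following properties.

(1) The function $\one$ lies in a $G^*$-invariant space spanned by finitely many indicators of intervals and a rescaled copy of $\mathcal V$.

(2) Let $k$ be twice the number of main eigenvalues of $G^*$. If a graphon $G$ satisfies $\delta(G)\le\delta_0$, there is a ported kernel $W$ with the same masses as $W^*$ such that
\begin{equation}\label{cherry}
|w_{ab}^l(W)-w_{ab}^l(W^*)|\le C\delta(G)\qquad\text{for all }a,b\text{ and }l\le2 .
\end{equation}
If $G\in\mathcal S_n$, then $W$ is a step kernel with at most $n+1$ steps in each port.
\end{thm}

Section 5.2 supplies the kernel $W^*$ to which this will be applied. Sections 5.3--5.5 prove Theorem \ref{embed}.

\subsection{A closed kernel that forces a uniform distribution}

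Take ports $I_0,\dots,I_{18}$ and $P_0,\dots,P_{18}$, each a copy of $[0,1]$. Define a symmetric kernel by
\[
W_0(x,y)=\one_{\{x>y\}}\ \text{ on }I_a\times I_b\ (a<b),\qquad W_0(x,y)=x\ \text{ on }I_a\times P_a,
\]
and by zero on the remaining blocks. We add one port to make it closed.

Let $L_j^a$ be the normalized Legendre polynomial of degree $j$ on $I_a$, and let $\mathcal V_0$ be the span of the port indicators. For $j\ge1$, $\int_0^xL_j$ is a combination of $L_{j-1}$ and $L_{j+1}$. So there are numbers $\alpha_{ab},\alpha'_{ab}$ with
\[
W_0L_1^b\in\sum_a\alpha_{ab}L_2^a+\mathcal V_0,\qquad W_0L_2^b\in\sum_a\alpha'_{ab}L_3^a+\operatorname{span}\{L_1^a\}.
\]
Also $W_0\mathcal V_0\subset\mathcal V_0+\operatorname{span}\{L_1^a\}$. Let $g$ be the component of $W_0\one$ in $\operatorname{span}\{L_1^a\}$.

Add a port $Z$ of mass $\kappa$, with orthonormal step functions $\zeta_0,\dots,\zeta_{18}$ of mean zero and modulus $\kappa^{-1/2}$. Extend $W_0$ to a symmetric kernel $W^*$ by
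\[
W^*:=\frac12+\sum_{a,b}\alpha_{ab}L_1^b\otimes\zeta_a-\sum_{a,b}\alpha'_{ab}L_3^a\otimes\zeta_b-\frac1\kappa\,g\otimes\one_Z\qquad\text{on }\Big(\bigcup_aI_a\Big)\times Z,
\]
and by zero on the other new blocks. For large $\kappa$ its values lie in $[0,1]$. The last term makes $W^*\one$ constant on each port. The first sum turns each $L_2^a$ in $W_0L_1^b$ into $L_2^a+\zeta_a$, and the second cancels the cubic terms of $W^*(L_2^b+\zeta_b)$. Hence
\begin{equation}\label{V}
\mathcal V:=\mathcal V_0+\operatorname{span}\{\one_Z,\ L_1^a,\ L_2^a+\zeta_a:\ 0\le a\le18\}
\end{equation}
is invariant, and $W^*$ is closed.

\begin{lemma}\label{uniform}
Let $W$ be a ported kernel with the same masses as this $W^*$. Suppose that all $w_{ab}^l(W)$ with $l\le2$ are within $\delta$ of those of $W^*$. If $W$ is a step kernel with at most $n$ steps in each port, then $\delta\ge cn^{-2}$.
\end{lemma}

\begin{proof}
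{\it Step 1: degrees.} On $I_a\times I_b$ put $T_{ab}:=W$ if $a<b$ and $T_{ab}:=1-W$ if $a>b$. Thus $T_{ab}(x,y)+T_{ba}(y,x)=1$. On $I_a$ define
\[
d_{ab}(x):=\int_{I_b}T_{ab}(x,y)\,\dd y,\qquad \varphi_a:=\one_{I_a}W\one_{P_a}.
\]
For $W^*$, both functions equal $x$.

The nonnegative function $W\one_{P_a}-\varphi_a$ has integral $O(\delta)$. Therefore all inner products among the port indicators, their images under $W$, and the $\varphi_a$ are within $O(\delta)$ of their values for $W^*$. For $W^*$, the image of $\one_{I_b}$ is a linear combination of the $\varphi_a$ and the port indicators. For $W$, the same relation thus holds up to a function of squared norm $O(\delta)$. Restricting it to $I_a$ gives $\|d_{ab}-\varphi_a\|^2=O(\delta)$. Moreover $\ip{d_{ab}}{\varphi_a}$ and $\|\varphi_a\|^2$ equal $1/3+O(\delta)$. Consequently, for all $b,c\ne a$,
\begin{equation}\label{deg}
\int d_{ab}=\frac12+O(\delta),\qquad \ip{d_{ab}}{d_{ac}}=\frac13+O(\delta).
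\end{equation}

{\it Step 2: cyclic triads.} Integrate the identity
\[
pqr+(1-p)(1-q)(1-r)=1-p(1-r)-q(1-p)-r(1-q)
\]
with $p=T_{ab}(x,y)$, $q=T_{b0}(y,z)$ and $r=T_{0a}(z,x)$, where $a,b\ge1$ are distinct. By \eqref{deg}, the integral is $O(\delta)$. Put $f_a:=d_{a0}$. Then $\int qr\,\dd z\ge(f_b(y)-f_a(x))_+$, and likewise $\int(1-q)(1-r)\,\dd z\ge(f_a(x)-f_b(y))_+$. Hence
\[
\omega_{ab}(x):=\int_{I_b}\big\{T_{ab}(x,y)(f_b(y)-f_a(x))_++(1-T_{ab}(x,y))(f_a(x)-f_b(y))_+\big\}\dd y
\]
has integral $O(\delta)$ over $I_a$.

{\it Step 3: correlations.} Let $F_a$ be the distribution function of $f_a$, and $\epsilon_a(t):=F_a(t)-t$ on $[0,1]$. By \eqref{deg}, $\int\epsilon_a$ and $\int t\epsilon_a$ are $O(\delta)$. Therefore
\[
\iint|f_a(x)-f_b(y)|=\int_0^1(F_a+F_b-2F_aF_b)=\frac13-2\ip{\epsilon_a}{\epsilon_b}+O(\delta).
\]
The left side is at least $\iint(2T_{ab}-1)(f_a(x)-f_b(y))$, which is $1/3+O(\delta)$ by \eqref{deg}. Thus
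\begin{equation}\label{corr}
\ip{\epsilon_a}{\epsilon_b}\le C\delta\qquad(a\ne b).
\end{equation}

{\it Step 4: conclusion.} Choose $b\in\{1,\dots,18\}$ with $E:=\|\epsilon_b\|$ maximal. Parametrize the completed graph of $F_b$, from $(0,0)$ to $(1,1)$, as $(t-u(t),t+u(t))$. The function $u$ is $1$-Lipschitz and vanishes at $0$ and $1$, so
\[
E^2=\int_0^14u^2(1-u')\,\dd t=4\|u\|^2 .
\]
Let $a\notin\{0,b\}$, $x\in I_a$ and $t=f_a(x)$. If $u(t)>0$, the set $\{f_b\le t-u(t)\}$ has measure at least $t+u(t)$. Hence
\[
d_{ab}(x)\ge t+u(t)-\omega_{ab}(x)/u(t).
\]
If $u(t)<0$, similarly $d_{ab}(x)\le t-|u(t)|+\omega_{ab}(x)/|u(t)|$. In either case,
\[
u(f_a(x))^2\le(d_{ab}(x)-f_a(x))^2+2\omega_{ab}(x).
\]
So $\int u^2\,\dd F_a=O(\delta)$. Integration by parts now gives $\|u\|^2=O(\delta)+2\int uu'\epsilon_a$. Average this over the $17$ indices $a\notin\{0,b\}$. By \eqref{corr}, the average of their $\epsilon_a$ has norm at most $E/\sqrt{17}+C\sqrt\delta$. Hence
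\[
E^2/4\le C\delta+E^2/\sqrt{17}+CE\sqrt\delta .
\]
Since $\sqrt{17}>4$, we obtain $E^2\le C\delta$.

If $f_b$ takes at most $n$ values, they divide $[0,1]$ into at most $n+1$ intervals on which $F_b$ is constant. An interval of length $\ell$ contributes at least $\ell^3/12$ to $E^2$. Thus $E^2\ge1/(12(n+1)^2)$.
\end{proof}

\subsection{Recovering labelled walks}

From now on $W^*$ is any closed ported kernel, with $W^*\one=d_a$ on $A_a$. Let $L$ be twice the degree of the minimal polynomial of $W^*$ on $\mathcal V$. Choose integers
\[
J_a>L+2\sum_{b<a}J_b,\qquad 1\le a\le r .
\]
For small $\tau>0$, a {\it star space} is an atomless measure space divided into {\it stars} $S_1,\dots,S_r$. The star $S_a$ is divided into {\it labels} $(a,j)$, $1\le j\le J_a+1$, of masses
\[
\nu_{a,j}:=\theta_a/j^2\quad(j\le J_a),\qquad \nu_{a,J_a+1}:=\tau\kappa_a .
\]
Here $\theta_a\in(0,1)$ is determined by $|S_a|+\tau\kappa_a+\tau d_a=1$. The first $J_a$ labels are {\it probes}. The last one plays the role of the port $A_a$, with its measure multiplied by $\tau$. Put
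\[
N:=\sum_{\text{labels }e}\one_e\otimes\one_e+\sum_a\one_{S_a}\otimes\one_{S_a}.
\]
A symmetric $[0,1]$-valued kernel $H$ on a star space is {\it admissible} if it vanishes on each $S_a\times S_a$. Write $v_j(H):=\ip{\one}{(N+H)^j\one}$. Let $H^*$ equal $W^*$ between the ports and zero elsewhere.

\begin{lemma}\label{read}
For every sufficiently small $\tau$ there are $k_0$ and $C_0$ such that the following holds. If $H$ is admissible and $|v_j(H)-v_j(H^*)|\le\delta$ for $j\le k_0$, then
\begin{equation}\label{labelled}
|\ip{\one_e}{H^l\one_{e'}}-\ip{\one_e}{(H^*)^l\one_{e'}}|\le C_0^{l+1}\delta
\end{equation}
for all labels $e,e'$ and all $l\ge0$. The same holds for the restriction of $H$ to the ports.
\end{lemma}

\begin{proof}
{\it Step 1: removing edges at the probes.} The function $\chi:=(N+H^*)\one-\one$ vanishes on the ports and is positive on the probes when $\tau$ is small. Both $\chi$ and $H^*\one$ are constant on labels, so they make sense on any star space. We have
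\[
\|(N+H)\one-\one\|^2-\|\chi\|^2=2\ip{\chi}{H\one}+\|H\one-H^*\one\|^2 .
\]
If $k_0\ge2$, the left side is $O(\delta)$. Restricting $H$ to the ports therefore changes it by $O(\delta)$ in $L^1$, and changes each moment of order $l$ by at most $C^{l+1}\delta$. So we may assume that $H$ is a rescaled ported kernel $W$. Put $\xi_{ab}^l:=\tau^{l+1}w_{ab}^l(W)$.

{\it Step 2: expansion.} For large $|z|$, the resolvent $R:=(z-N)^{-1}$ is $z^{-1}$ times the identity plus a kernel that is constant on pairs of labels. Let $\rho_a(z)$ be the value of $R\one$ on port $a$. We have
\[
\sum_jv_j(H)z^{-j-1}=\ip{\one}{R\one}+\sum_{i\ge1}\ip{R\one}{H(RH)^{i-1}R\one}.
\]
Hence $v_j(H)$ is a polynomial in $\tau$ and the $\xi_{ab}^l$ with $1\le l\le j$. Its part linear in $\xi$ has generating function $\sum_{l,a,b}z^{1-l}\rho_a\rho_b\,\xi_{ab}^l$. Solving $(z-N)\rho=\one$ gives, at $\tau=0$,
\[
z\rho_a(z)=t_a(z):=\Big(1-\sum_{j\le J_a}\frac{\nu_{a,j}}{z-\nu_{a,j}}\Big)^{-1}.
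\]
This rational function has degree $J_a$ and $J_a$ simple poles: one between consecutive $\nu_{a,j}$, and one beyond the largest.

{\it Step 3: independence.} Suppose that $\sum_{b\le a}c_{ba}t_bt_a=0$, where the $c_{ba}$ are polynomials of degree less than $L$. Call a pole of $t_a$ new if it is not a pole of any $t_b$ with $b<a$. There are more than $L+\sum_{b<a}J_b$ new poles.

Take the largest index $a$. At its new poles, the terms of order two show that $c_{aa}$ vanishes, so $c_{aa}\equiv0$. Then $\sum_{b<a}c_{ba}t_b$ vanishes at these poles, and hence identically, by the degree of its numerator. The new poles of the $t_b$, taken in decreasing order of $b$, now give $c_{ba}\equiv0$. By induction all the polynomials are zero.

It follows that, for some $k_0\ge L$, the linear parts of $v_1,\dots,v_{k_0}$ are injective in the variables $\xi_{ab}^l$ with $a\le b$ and $1\le l\le L$. By continuity they have a left inverse that is bounded uniformly for small $\tau$.

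{\it Step 4: absorption.} Let $\Delta$ be the largest $|\xi_{ab}^l-\xi_{ab}^{*l}|$ with $l\le L$. Lemma \ref{flat}, applied to $W$ and $W^*$, gives
\begin{equation}\label{tail}
|\xi_{ab}^l-\xi_{ab}^{*l}|\le C^l\tau^{l-L}\Delta\qquad(l>L),
\end{equation}
with $C$ independent of $\tau$. Each variable is $O(\tau^2)$, so the nonlinear parts of $v_1,\dots,v_{k_0}$ have Lipschitz constant $O(\tau^2)$. Step 3 therefore yields $\Delta\le C\delta+C\tau\Delta$. For small $\tau$ we get $\Delta\le C\delta$, and \eqref{tail} gives \eqref{labelled}.
\end{proof}

Fix such a $\tau$, small enough that $j\nu_{a,j}$ is strictly decreasing in $j\le J_a+1$.

\subsection{Graphons near a union of cliques}

Let $m:=\sum_a(J_a+2)$. Let $\beta_i$, $1\le i\le m$, be proportional to $1/i$ with $\sum\beta_i=1$. A symmetric kernel $G$ bounded by $m$ is {\it $\vartheta$-near the cliques} if some partition $D_1^0,\dots,D_m^0$ of $I$ satisfies
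\[
\big||D_i^0|-\beta_i\big|\le\vartheta,\qquad\Big\|G-\sum_i\one_{D_i^0}\otimes\one_{D_i^0}\Big\|_1\le\vartheta .
\]
In this subsection $\vartheta$ is small, and $o(1)$ tends to zero uniformly with $\vartheta$. For $p\in[0,\infty)^m$ write $|p|:=\sum p_i$, and let $\mathbf e_i$ be the unit vectors.

\begin{lemma}\label{near}
For every $\vartheta>0$, a graphon $G$ is $\vartheta$-near the cliques if $\mu_G$ is sufficiently close, in the weak topology, to the measure with mass $\beta_i$ at each point $\beta_i$.
\end{lemma}

\begin{proof}
Consider a sequence along which $\mu_G$ converges to this measure. There are eigenvalues $\lambda_i\to\beta_i$. Choose eigenfunctions with $\|\phi_i\|^2=\lambda_i$. They are uniformly bounded, since $\phi_i=G\phi_i/\lambda_i$. For $Q(x,y):=\phi(x)\cdot\phi(y)$,
\[
\iint\{G(1-Q)^2+(1-G)Q^2\}=w_1(G)-\sum_i\lambda_i^2\longrightarrow0 .
\]
The integrand dominates both $(G-Q)^2$ and $\operatorname{dist}(Q,\{0,1\})^2$. In any weak limit of the laws of $\phi$, any two points of the support, equal or not, thus have inner product $0$ or $1$. The nonzero points of the support are therefore orthonormal. The second moment matrix is $\operatorname{diag}(\beta_i)$ with distinct entries, so these points are $\pm\mathbf e_i$, one for each $i$, with masses $\beta_i$. Partition $I$ according to the nearest of them.
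\end{proof}

Fix $\varrho>0$ such that the discs of radius $2\varrho$ about $0,\beta_1,\dots,\beta_m$ are disjoint. A kernel near the cliques has a simple eigenvalue $\lambda_i=\beta_i+o(1)$ for each $i$, and the rest of its spectrum is $o(1)$. Define
\[
\mu_i:=\mu_G(\{\lambda_i\}),\qquad s_j:=\int_{|z|<\varrho}z^j\,\dd\mu_G,\qquad \Phi:=\sum_{i=1}^m\lambda_i(\mu_i-\lambda_i).
\]
The numbers $\mu_i$, $\lambda_i\mu_i$ and $s_j$ are contour integrals of powers of $z$ times $\mathcal R(z):=\ip{\one}{(z-G)^{-1}\one}$, over circles of radius $\varrho$.

Let $G_t=G_0+tY$ be a segment of kernels near the cliques, with a common partition. Let $p_{t,i}(x)$ be the average of $G_t(x,\cdot)$ over $D_i^0$. We claim that
\begin{equation}\label{grad}
|\dot\lambda_i|+|\dot\mu_i|\le C\|Y\|_1,\qquad \dot\Phi=\iint\{\Gamma(p_t(x),p_t(y))+o(1)\}Y(x,y),
\end{equation}
where
\[
\Gamma(p,p'):=1-2p\cdot p'-(1-|p|)(1-|p'|).
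\]
Indeed, $\dot{\mathcal R}(z)=\ip{\rho_z}{Y\rho_z}$ with $\rho_z:=(z-G_t)^{-1}\one$. On the circles, $\rho_z$ is $o(1)$-close in $L^2$ to $\sum_i\one_{D_i^0}/(z-\beta_i)$. Since $z\rho_z=\one+G_t\rho_z$, we get, uniformly in $x$,
\[
z\rho_z(x)=1+\sum_i\frac{\beta_ip_{t,i}(x)}{z-\beta_i}+o(1).
\]
This gives the first bound. Taking residues, the gradient of $\lambda_i$ is $p_ip_i'/\beta_i+o(1)$, and that of $\sum\lambda_i\mu_i$ is $1-(1-|p|)(1-|p'|)+o(1)$. This proves \eqref{grad}.

Given a {\it type function} $h:I\to\{0,1\}^m$, put
\[
D_i:=\{h=\mathbf e_i\},\qquad B:=\{|h|\ne1\},\qquad N(x,y):=h(x)\cdot h(y).
\]
A graphon is {\it clean} if it equals $N$ outside $B\times B$. In Section 5.5 this $N$ will extend the kernel $N$ of a star space.

\begin{lemma}\label{clean}
Let the graphon $G$ be near the cliques, and let $p_i(x)$ be the average of $G(x,\cdot)$ over $D_i^0$. Round $p(x)$ to a nearest point $h(x)\in\{0,1\}^m$. Let $G'$ be the clean graphon that agrees with $G$ on $B\times B$, and let $Y:=G-G'$.

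(1) We have $|B|=o(1)$ and $\Phi(G)-\Phi(G')\ge\frac14\|Y\|_1$. The values of $\lambda_i,\mu_i,s_0$ at $G$ and $G'$ differ by $O(\|Y\|_1)$.

(2) If $|B|\le M\eta$ and $\|Y\|_1\le M\eta^2$, with $M$ fixed and $\eta$ small, then
\[
|s_j(G)-s_j(G')|\le C_{j,M}\,\eta^{j-1}\|Y\|_1\qquad(j\ge1).
\]
\end{lemma}

\begin{proof}
(1) The function $p$ is $o(1)$-close to $\mathbf e_i$ in $L^1(D_i^0)$. Hence $|D_i\triangle D_i^0|$ and $|B|$ are $o(1)$. Along $G_t=G'+tY$ we have $p_t=h+t(p-h)+o(1)$ uniformly. The claim on $\lambda_i,\mu_i$ and $s_0=1-\sum\mu_i$ follows from \eqref{grad}.

Fix a small $\theta>0$, and call $y\in D_i$ typical if all coordinates of $p(y)-\mathbf e_i$ have modulus at most $\theta$. For such $y$ and any $x$,
\[
\int_0^1\Gamma(p_t(x),p_t(y))\,\dd t=1-h_i(x)-p_i(x)+O(\theta)+o(1).
\]
Here $Y(x,y)=G(x,y)-h_i(x)$ and $|p_i(x)-h_i(x)|\le1/2$. So every pair with a typical member contributes at least $|Y(x,y)|/3$ to $\Phi(G)-\Phi(G')$.

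Let $F$ be the set of points of $\bigcup D_i$ that are not typical. Then $|F|=o(1)$. Each $y\in F$ has $\int|Y(\cdot,y)|\ge c\theta$, so also $|F|=O(\|Y\|_1)$. The remaining pairs in the support of $Y$ have measure at most $2|F|(|F|+|B|)=o(\|Y\|_1)$, and the gradient is bounded. This proves (1).

(2) Write $G_t=N-K_t$. The kernel $K_t$ is bounded and has $L^1$ norm $O(\eta^2)$. In particular, the spectrum of $G_t$ near zero is $O(\eta)$. In the norm $\|v\|_1+\eta\|v\|_\infty$, the operator $K_t$ has norm $O(\eta)$.

For $0<|z|\le\varrho$, the operator $z(z-N)^{-1}$ is the identity plus a bounded kernel, so $(z-N)^{-1}$ has norm $O(1/|z|)$. The functions $(z-N)^{-1}h_i$ are uniformly bounded, and $\one-\sum h_i$ is supported on $B$. So $(z-N)^{-1}\one$ has norm $O(1+\eta/|z|)$. On the circle $|z|=C_1\eta$ with $C_1$ large, the Neumann series therefore gives $\|\rho_z\|_\infty=O(1/\eta)$. Integrate $z^j\ip{\rho_z}{Y\rho_z}$ over this circle and over $t$.
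\end{proof}

We next expand the spectral quantities of a clean graphon with $|B|\le M\eta$. Put $b_i:=|D_i|$. From now on, {\it the measure on $B$ is divided by $\eta$} in all integrals, operators and masses of types. Let $U$ be the restriction of the graphon to $B\times B$, and define
\[
y^l:=\big(\ip{\one_{\{h=g\}}}{U^l\one_{\{h=g'\}}}\big)_{|g|,|g'|\ne1},\qquad \nu_{ij}:=\int_Bh_ih_j,\qquad \dv_i\nu:=\sum_{j\ne i}\frac{\nu_{ij}}{j-i}.
\]
Fix $0<\epsilon_0<1/(2M)$, and put $\|y\|_*:=\sum_{l\ge0}\epsilon_0^l\max_{g,g'}|y^l_{gg'}|$. Then $\|y\|_*\le2M$.

\begin{lemma}\label{expand}
For $\eta$ small and $b$ near $\beta$, each quantity on the left below is a bounded analytic function $F(\eta,b,y)$, and $F(0,\beta,y)$ is shown on the right:
\begin{align*}
(\lambda_i-b_i)/\eta&:\quad\textstyle\int_Bh_i,\\
(\mu_i-\lambda_i)/\eta&:\quad2i\,\dv_i\nu,\\
s_j/\eta^{j+1}&:\quad\ip{1-|h|}{(U-N)^j(1-|h|)}\qquad(0\le j\le k_0),\\
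\Phi/\eta^2&:\quad\textstyle\iint_{B\times B}\{N(1-N)+\Gamma(h(x),h(x'))(U-N)\}.
\end{align*}
If $(b^*,y^*)$ is a second such parameter with $b^*=\beta+O(\eta)$, then
\begin{equation}\label{diff}
\begin{aligned}
F(\eta,b,y)-F(\eta,b^*,y^*)={}&F(0,\beta,y)-F(0,\beta,y^*)\\
&+O\big(\eta\|y-y^*\|_*+\max_i|b_i-b_i^*|\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
On $B$ put
\[
t_z:=1+\sum_i\frac{b_i}{z-b_i}h_i,\qquad U_z:=U+\sum_i\frac{b_i}{z-b_i}h_i\otimes h_i .
\]
On $D_i$ the resolvent equation reads $(z-b_i)\rho_z=1+\eta\int_Bh_i\rho_z$. Eliminating these values leaves $(z-\eta U_z)\rho_z=t_z$ on $B$. Hence
\begin{equation}\label{series}
\mathcal R(z)=\sum_i\frac{b_i}{z-b_i}+\sum_{l\ge0}\Big(\frac\eta z\Big)^{l+1}\ip{t_z}{U_z^lt_z}.
\end{equation}
On the circles, the $l$th inner product is a polynomial in $y^0,\dots,y^l$. It is bounded by $C^{l+1}$ for complex $b$ near $\beta$ and complex $y$ in any fixed $\|\cdot\|_*$-ball. So the series is bounded and analytic for small complex $\eta$.

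The residues at $b_i$ of the terms of order $1$ and $\eta$ give, using $h_i^2=h_i$,
\[
\lambda_i=b_i+\eta\int_Bh_i+O(\eta^2),\qquad \mu_i-\lambda_i=2\eta\sum_{j\ne i}\frac{b_j\nu_{ij}}{b_i-b_j}+O(\eta^2).
\]
Since $\beta_j/(\beta_i-\beta_j)=i/(j-i)$, the first two lines follow. After multiplication by $z^j$, the terms of \eqref{series} with $l<j$ have no pole at zero. The term $l=j$ gives the third line.

By antisymmetry, the term of order $\eta$ in $\Phi$ vanishes identically, so $\Phi/\eta^2$ is analytic. The kernel $N$ has rank $m$, so $\Phi(N)$ is the integral of $N-N^2$ over $I\times I$, and this integrand is supported on $B\times B$. Applying \eqref{grad} to the segment from $N$ to the clean graphon, and letting $\eta\to0$ and $b\to\beta$, gives the last line. Finally, \eqref{diff} follows from Cauchy's estimates.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{embed}]
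{\it Step 1: construction.} Divide $\{1,\dots,m\}$ into consecutive groups $\{o_a,o_a+1,\dots,o_a+J_a+1\}$, in increasing order of $a$. For small $\eta$, let $B$ be a copy of the star space of $H^*$ with its measure multiplied by $\eta$. Give the label $(a,j)$ the type $\mathbf e_{o_a}+\mathbf e_{o_a+j}$. Then $h(x)\cdot h(y)$ on $B\times B$ is the kernel $N$ of Section 5.3. Divide the rest of $I$ into intervals $D_i$ with lengths proportional to $\beta_i$.

Let $G^*$ be the clean graphon with $U^*=1-H^*$, and denote its parameters by $b^*,y^*,\nu^*$. It is a step kernel minus a rescaled copy of $W^*$, which gives (1).

Below, the constants in $O(\cdot)$ do not depend on $\eta$, whereas $C_\eta$ may. Let $\delta:=\delta(G)\le\delta_0$, where $\delta_0$ is small in terms of $\eta$. By Lemmas \ref{flat} and \ref{near}, $G$ is as near the cliques as we wish if $\eta$ is small. Lemma \ref{flat}, with smooth cutoffs around $0,\beta_1,\dots,\beta_m$, shows that the values of $\lambda_i,\mu_i,s_j,\Phi$ at $G$ and $G^*$ differ by at most $C_\eta\delta$. From now on, $h,B,G',Y$ are those of Lemma \ref{clean}, and $b,y,\nu,U$ are the parameters of $G'$.

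{\it Step 2: a priori bounds.} Lemma \ref{expand}, used with $|B|$ in place of $\eta$, gives $\Phi(G')=O(|B|^2)$ and $s_0(G')\ge|B|/2$; both are trivial if $|B|=0$. Also $\Phi(G)=O(\eta^2)$ and $s_0(G)=O(\eta)$. By Lemma \ref{clean}(1),
\[
\|Y\|_1=O(\eta^2+|B|^2),\qquad |B|=O(\eta+\|Y\|_1).
\]
Since $|B|$ is small, $|B|\le M\eta$ and $\|Y\|_1\le M\eta^2$ for a fixed $M$. Enlarge $M$ to cover $G^*$ as well. With $\epsilon_0$ to be fixed in Step 5, put
\[
\iota:=\|Y\|_1/\eta^2,\qquad d:=\iota+\|y-y^*\|_*,\qquad \varepsilon:=\eta d+C_\eta\delta .
\]
We shall show that $d=O(\varepsilon)$.

{\it Step 3: first order.} Comparing the $\lambda_i$ and using \eqref{diff} gives $b-b^*=O(\varepsilon)$. So the error in \eqref{diff} is $O(\varepsilon)$. Comparing $\mu_i-\lambda_i$ and $s_0$ gives
\begin{equation}\label{first}
\dv\nu=\dv\nu^*+O(\varepsilon),\qquad \int_B(|h|-1)^2=\sum_{i<j}\nu_{ij}^*+O(\varepsilon).
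\end{equation}
For any numbers $u_i$,
\begin{equation}\label{parts}
-\sum_iu_i\dv_i\nu=\sum_{i<j}\nu_{ij}\frac{u_j-u_i}{j-i}.
\end{equation}
Taking $u_i=i$ shows that $\int_B\binom{|h|}2=\sum_{i<j}\nu_{ij}^*+O(\varepsilon)$. Subtracting this from \eqref{first} yields
\[
\int_B(|h|-1)(|h|-2)=O(\varepsilon).
\]
Thus the types in $B$ with $|h|\ne2$ have total mass $O(\varepsilon)$.

{\it Step 4: second order.} When $|h(x)|=|h(x')|=2$, the integrand for $\Phi$ in Lemma \ref{expand} equals $N(N-1)+2N(1-U)$. Here $N(N-1)$ is $2$ for equal types and $0$ otherwise. Also $N(1-U^*)=0$. Lemma \ref{clean}(1) therefore gives
\begin{equation}\label{second}
\frac\iota4+2\sum_{i<j}\nu_{ij}^2+2\iint_{B\times B}N(1-U)\le2\sum_{i<j}(\nu_{ij}^*)^2+O(\varepsilon).
\end{equation}
Call $(o_a,o_a+j)$ a star pair, and let $\nu_{\rm off}$ be the sum of the $\nu_{ij}$ over all other pairs $i<j$. In \eqref{parts} take
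\[
u_{o_a}:=-2a,\qquad u_{o_a+j}:=-2a+j\nu_{a,j}.
\]
The slope $(u_j-u_i)/(j-i)$ equals $\nu_{ij}^*$ on star pairs. On all other pairs it is strictly negative, because $j\nu_{a,j}$ lies in $(0,1)$ and is strictly decreasing. By \eqref{first},
\[
\sum_{i<j}\{\nu_{ij}^2-(\nu_{ij}^*)^2\}\ge2\sum_{i<j}\nu_{ij}^*(\nu_{ij}-\nu_{ij}^*)\ge c\,\nu_{\rm off}-O(\varepsilon).
\]
Together with \eqref{second}, this gives
\[
\iota+\nu_{\rm off}+\iint_{B\times B}N(1-U)=O(\varepsilon).
\]
Each index $o_a+j$ with $j\ge1$ lies in exactly one star pair. So \eqref{first} also gives $\nu_{ij}=\nu_{ij}^*+O(\varepsilon)$ for all $i<j$.

{\it Step 5: closing the estimate.} Delete from $B$ all types other than star pairs. Make the mass of each label exactly $\nu_{a,j}$ by deleting points or by adding points with $U=1$ on their rows. Then set $U=1$ inside every star. By Steps 3 and 4, these changes have total size $O(\varepsilon)$, in measure and in $L^1$. The result is a star space with an admissible kernel $H=1-U$.

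Now compare $s_1,\dots,s_{k_0}$, using Lemma \ref{clean}(2), $\iota=O(\varepsilon)$ and Lemma \ref{expand}. The numbers
\[
\ip{\one}{(\one\otimes\one-N-H)^j\one},\qquad j\le k_0,
\]
are within $O(\varepsilon)$ of their values for $H^*$. The $j$th of them is $(-1)^jv_j(H)$ plus a polynomial in $v_0(H),\dots,v_{j-1}(H)$. Hence $v_j(H)=v_j(H^*)+O(\varepsilon)$, and Lemma \ref{read} applies.

Expand the powers of $U=\one\otimes\one-H$ and undo the changes made above. The entries of $y^l-y^{*l}$ are then bounded by $C_2^{l+1}\varepsilon'$, where $\varepsilon'=O(\varepsilon)$. The base $C_2$ depends only on $M$ and the star space, so we may fix $\epsilon_0<1/(2C_2)$ at the outset. This proves
\[
d=O(\varepsilon)=O(\eta d)+C_\eta\delta .
\]
Fix $\eta$ small enough to absorb the first term. Then $\varepsilon\le C\delta$.

Let $W$ be the restriction of $H$ to the ports, with the measure divided by $\tau$. Lemma \ref{read} gives \eqref{cherry}. Between distinct ports, $W$ equals $1-G$, except on the added points, where it is zero. So it has at most $n+1$ steps in each port if $G\in\mathcal S_n$.
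\end{proof}

\begin{proof}[Proof of Theorem \ref{walk}]
Apply Theorem \ref{embed} to the kernel of Section 5.2. By Lemma \ref{uniform}, each $G\in\mathcal S_n$ has $\delta(G)>\delta_0$ or $\delta(G)\ge c(n+1)^{-2}$. This is the lower bound.

By \eqref{V} and Theorem \ref{embed}(1), the functions $(G^*)^j\one$ are piecewise polynomial on a fixed finite partition into intervals. For large $n$, subdivide these intervals evenly into at most $n$ cells in total. Let $\Pi$ be the averaging projection and $\Pi^\perp:=\mathrm{Id}-\Pi$. Then $\|\Pi^\perp(G^*)^j\one\|=O(1/n)$, and $G_n:=\Pi G^*\Pi$ belongs to $\mathcal S_n$.

Substitute $\Pi=\mathrm{Id}-\Pi^\perp$ in $w_j(G_n)$ and expand. Apart from $w_j(G^*)$, every term has the form
\[
\pm\ip{\Pi^\perp(G^*)^i\one}{Q\,\Pi^\perp(G^*)^{i'}\one}
\]
with an operator $Q$ of norm at most one. Hence $\delta(G_n)=O(n^{-2})$. Small $n$ are covered by enlarging the constant.
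\end{proof}

\section{Concluding remarks}

The constant-degree assumption of \cite{CS} has two consequences. The followers' mean obeys a finite-dimensional system, and the network can be replaced by one with finitely many types. We have shown that the first property does not imply the second, and we have found the exact cost of using $n$ types in our example. For the two games of Theorem \ref{design}, optimizing the network or checking well-posedness over step graphons misses what happens on $G^*$.

The results have several limitations. The lower bounds concern networks with weights in $[0,1]$, as in \cite{CS}. With arbitrary real weights, a spectral measure with finitely many atoms $\lambda_i$ of masses $\mu_i$ is realized by disjoint blocks of sizes $\mu_i$ and weights $\lambda_i/\mu_i$. The number of main eigenvalues allowed by our construction is very large, and we have not tried to reduce it or the dimensions in Theorem \ref{design}. With one main eigenvalue, one type suffices. We do not know the least number of main eigenvalues for which infinitely many types can be needed, or whether other examples with finitely many main eigenvalues have a rate slower than $n^{-2}$.

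\end{document}
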